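# A Direct Proof of the Cryptographic Hardness of Distribution-specific Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kharitonov's theorem: if factoring Blum integers is hard, then Boolean formulas and constant depth threshold circuits cannot be weakly predicted with membership queries on the uniform distribution, or on any other non-trivial distribution. We turn the learner directly into a factoring algorithm, using the fact that the product $(a_1+x_1)\cdots(a_n+x_n)$ is odd at exactly one point of the Boolean cube. The proof needs no pseudo-randomness, hybrid argument, diagonalization or hashing. The same reduction gives Kharitonov's quasi-polynomial lower bound for learning $AC^0$.

## 1 Introduction

Kearns and Valiant [11] showed that learning Boolean formulas is as hard as factoring Blum integers, using a distribution of examples built for the purpose. Kharitonov [12] proved that the problem stays hard on every distribution of super-logarithmic Renyi entropy, even with membership queries.

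His proof starts from the Blum–Blum–Shub generator [5], whose security rests on a hard-core bit theorem [2, 10] and a hybrid argument. The learner is converted into a statistical test for the generator. Since only a polynomially long prefix of the output is known to be secure, a diagonalization fits the prefix to the learner. Non-uniform distributions also require universal hashing and an entropy smoothing lemma.

The simplest later route that we know uses the pseudo-random functions in $TC^0$ of Naor and Reingold [17]. Hardness of learning follows quickly from them, but the work has moved into their security proof. One reduction, due to Biham, Boneh and Reingold [4], leads from factoring to the generalized Diffie–Hellman problem. A second combines the Goldreich–Levin theorem with a hybrid argument to reach pseudo-randomness. The recent generic construction of pseudo-random functions in $NC^1$ [8] also proceeds through hybrids.

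This paper removes the intermediate primitives. Given $N$, we draw the learner's challenge $z$ in advance. We then choose integers $a_i$ so that $e(x)=\prod_i(a_i+x_i)$ is odd only at $x=z$, and we label each point $x$ by a parity of the bits of $u^{e(x)} \bmod N$. Here $u$ is the product of an unknown element $g$ of odd order and an unknown non-trivial square root of $1$. Even exponents erase the square root, so the learner sees the concept with base $g$. That concept is almost independent of $z$, so the learner must predict a parity of $g^{e(z)}$. Decoding these predictions yields $g^{e(z)}$, and $\gcd(g^{e(z)}-u^{e(z)},N)$ is a prime factor of $N$.

Two tools from the earlier proofs remain, and we prove both. They are the Goldreich–Levin decoder [10] and the Chinese remainder circuits for iterated products [3, 18]. The rest of the argument is in Lemmas 3 and 4.

Several ideas are borrowed. Our concepts are the factoring-based Naor–Reingold functions [17], with the two exponents for each input bit taken to be consecutive integers. The use of one secret parity for all inputs is from [16, 17]. Exploiting the odd order of the base goes back to the reductions of Shmuely [19] and McCurley [14]; their extension in [4] is the closest relative of our argument. Simulating a function everywhere except at a point chosen beforehand is familiar from selective security proofs such as [6]. Our contribution is to plant the challenge as the unique odd exponent and to use the learner itself as the decoder's oracle.

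Throughout, logarithms are to base 2 and circuits are non-uniform. We write $TC^{0,d}_{p(n)}$ and $AC^{0,d}_{p(n)}$ for the threshold circuits and the unbounded fan-in Boolean circuits with $n$ inputs, depth at most $d$ and size at most $p(n)$. Residues modulo $N<2^n$ are identified with $n$-bit strings, and $r\odot v=\sum_i r_iv_i \bmod 2$.

## 2 The Learning Model

We use the model of [12]. Fix a target $f:\{0,1\}^n\to\{0,1\}$ and a distribution $D$ on $\{0,1\}^n$. A randomized prediction algorithm $A$ may ask for $f(x)$ at points of its choice, and may request examples $\langle x,f(x)\rangle$ with $x$ drawn from $D$. It then receives an independent *challenge* $z$ drawn from $D$, and outputs a bit without further oracle calls. Queries whose length is not $n$ are answered by 0 and play no role.

We say that $A$ *$(T,\epsilon)$-predicts* a class on $D$ if, for every target $f$ in the class, it halts within $T$ steps and outputs $f(z)$ with probability at least $\frac12+\epsilon$. For targets whose representations have a fixed polynomial size, *weak prediction in polynomial time* means $(n^c,n^{-c})$-prediction for some constant $c$ and all large $n$.

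The *Renyi entropy* of $D$ is $\mathrm{Re}(D)=-\log\sum_x D(x)^2$. The largest point mass $\mu(D)=\max_x D(x)$ satisfies
$$2^{-n}\le\mu(D)\le 2^{-\mathrm{Re}(D)/2}.$$
A sequence of distributions $D_n$ on $\{0,1\}^n$ is *trivial* if $\mathrm{Re}(D_n)=O(\log n)$. On a trivial distribution, remembering one example already gives weak prediction of every class [12, Theorem 5].

A *Blum integer* is a product $N=PQ$ of distinct primes $P\equiv Q\equiv3\pmod 4$. Factoring is *hard* for a class of algorithms if each of them factors a random $n$-bit Blum integer with only negligible probability. Our reduction factors every Blum integer, so their distribution does not matter.

## 3 The Concept Class

For an odd modulus $1<N<2^n$, a residue $g$, a vector $a$ of $n$ positive integers and a string $r\in\{0,1\}^n$, define for $x\in\{0,1\}^n$
$$e_a(x)=\prod_{i=1}^n(a_i+x_i),\qquad f_{g,a,r}(x)=r\odot\left(g^{e_a(x)}\bmod N\right).$$
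Let $\mathcal F_n$ be the class of all these functions with $g\in Z_N^*$. If $g$ has order $\rho$, then $f_{g,a,r}$ depends on $a$ only through $a\bmod\rho$.

### 3.1 Shallow Circuits

We use only textbook facts about circuits [7, 20]. Constant depth, polynomial size threshold circuits can add polynomially many integers, subtract, compare, and look up a table indexed by $O(\log n)$ bits. They can be converted into polynomial size fan-in two circuits of depth $O(\log n)$, and hence into polynomial size formulas.

**Lemma 1** *There are constants $d_0$ and $C\ge1$ and a polynomial $p$ such that every function in $\mathcal F_n$ has a $TC^{0,d_0}_{p(n)}$ circuit, a fan-in two circuit of size at most $p(n)$ and depth at most $C\log n$, and a formula of size at most $p(n)$.*

**Proof:** We follow the method of [3, 18]. Call a map *shallow* if it has constant depth, polynomial size threshold circuits. All bounds below are independent of the values of the hard-wired constants.

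*Sums.* Fix $M$ and $w_0,\dots,w_t$, with $t$ and $\log M$ polynomial in $n$. The map taking $y\in\{0,1\}^t$ to $(w_0+\sum_j y_jw_j)\bmod M$ is shallow. To compute it, reduce the $w_j$ modulo $M$ in advance, form the sum $S$, and select the one number among $S,S-M,\dots,S-tM$ that lies in $[0,M)$. This covers any fixed linear combination of binary numbers modulo $M$, since such a combination is linear in their bits.

*Products.* Fix $M\le 2^n$ and integers $1\le c_{i,b}\le2^n$, for $1\le i\le n$ and $b\in\{0,1\}$. Put $\Pi=\prod_i c_{i,y_i}$. We show that $y\mapsto\Pi\bmod M$ is shallow.

The $c_{i,b}$ have at most $2n^2$ prime divisors in all. So among the first $3n^2+1$ primes, which are polynomially bounded, we can choose $n^2+1$ that divide no $c_{i,b}$. Their product $R$ exceeds $2^{n^2}\ge\Pi$.

For each chosen prime $q$, fix a generator of $Z_q^*$ and let $\lambda_{i,b}$ be the discrete logarithm of $c_{i,b}$. The discrete logarithm of $\Pi$ is the sum
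$$\sum_i\big(\lambda_{i,0}+y_i(\lambda_{i,1}-\lambda_{i,0})\big)\bmod(q-1),$$
and a table lookup converts it into $\Pi\bmod q$. By the Chinese remainder theorem, $\Pi$ is a fixed linear combination of these residues, reduced modulo $R$. One more sum gives $\Pi\bmod M$.

*The concept.* Let $g$ have order $\rho$, and assume without loss of generality that $1\le a_i\le\rho$. A product with $c_{i,b}=a_i+b$ gives $e=e_a(x)\bmod\rho$. A product over the bits of $e$, with $c_{i,b}=g^{b2^{i-1}}\bmod N$, gives $g^e\bmod N$. A sum modulo 2 gives the inner product with $r$. ∎

### 3.2 Decoding Inner Products

The next lemma is due to Goldreich and Levin [10], and the proof to Rackoff (see [9]).

**Lemma 2** *Let $v\in\{0,1\}^n$ and $\delta>0$. Let $H$ be a randomized procedure with $\Pr[H(r)=r\odot v]\ge\frac12+\delta$, over uniform $r$ and the coins of $H$. Given $n$, $\delta$ and oracle access to $H$, one can compute in time $\mathrm{poly}(n/\delta)$ a list that contains $v$ with probability at least $\frac12$.*

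**Proof:** Take the least $\ell$ with $L=2^\ell-1\ge n/\delta^2$, and choose $s_1,\dots,s_\ell\in\{0,1\}^n$ uniformly and independently. The $L$ strings $r_J=\bigoplus_{j\in J}s_j$, for non-empty $J\subseteq\{1,\dots,\ell\}$, are uniform and pairwise independent.

Let $\mathbf 1_i$ be the $i$th unit vector. Obtain $h_{i,J}=H(r_J\oplus\mathbf 1_i)$ for all $i$ and $J$, with fresh coins each time. For each $\tau\in\{0,1\}^\ell$, list the string whose $i$th bit is the majority over $J$ of the votes $h_{i,J}\oplus\bigoplus_{j\in J}\tau_j$.

Consider the $\tau$ with $\tau_j=s_j\odot v$ for all $j$. A vote then equals $v_i$ exactly when the answer $h_{i,J}$ is correct. For fixed $i$ these $L$ events are pairwise independent, and each has probability at least $\frac12+\delta$. By Chebyshev's inequality the majority is wrong with probability at most $1/(4L\delta^2)\le1/(4n)$. A union bound over $i$ completes the proof. ∎

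## 4 Main Hardness Results

### 4.1 From Prediction to Factoring

Let $N=PQ<2^n$ be a Blum integer. Call $u\in Z_N$ *good* if it is a non-zero square modulo $P$ and a non-square modulo $Q$. A uniform $u$ is good with probability $(P-1)(Q-1)/(4N)\ge\frac17$. For good $u$, define $g\in Z_N^*$ by
$$g\equiv u\pmod P,\qquad g\equiv-u\pmod Q.$$
The factoring algorithm will know $u$. The element $g$ appears only in the analysis.

To *plant* a point $z\in\{0,1\}^n$, choose $b_1,\dots,b_n$ uniformly and independently from $\{1,\dots,2^{3n}\}$, and set
$$a_i=2b_i+1-z_i .$$

**Lemma 3** *Let $u$ be good, let $\rho$ be the order of $g$, and let $a$ be obtained by planting any point $z$. Then:*

1. *$u^{e_a(x)}\equiv g^{e_a(x)}\pmod N$ for every $x\ne z$;*
2. *$\gcd\left(g^{e_a(z)}-u^{e_a(z)},N\right)=P$;*
3. *$a\bmod\rho$ is within statistical distance $2^{-n}$ of uniform on $Z_\rho^n$.*

**Proof:** The factor $a_i+x_i$ is odd exactly when $x_i=z_i$. Hence $e_a(x)$ is odd exactly when $x=z$. Part 1 follows because $u^2\equiv g^2\pmod N$. For odd $e$, the difference $g^e-u^e$ is $0$ modulo $P$ and $-2u^e\not\equiv0$ modulo $Q$. This gives part 2.

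Since $-1$ is a non-square modulo $Q$, the element $g$ is a square modulo both primes. So $\rho$ divides the odd number $\frac{P-1}2\cdot\frac{Q-1}2$, and the map $b\mapsto2b+1-z_i$ permutes $Z_\rho$. Each $b_i\bmod\rho$ is within $\rho/2^{3n}\le2^{-2n}$ of uniform. The total distance is therefore at most $n2^{-2n}\le2^{-n}$. ∎

**Lemma 4** *Suppose that $A$ $(T,\epsilon)$-predicts $\mathcal F_n$ on $D$, and that $T\mu(D)\le\epsilon/4$. Then a randomized algorithm, given $T$, $\epsilon$ and samples from $D$, factors every Blum integer $N<2^n$ in time $\mathrm{poly}(n,T/\epsilon)$ with probability at least $1-2^{-n}$.*

**Proof:** The algorithm repeats the following trial.

1. Choose $u\in Z_N$ uniformly. Draw $z$ from $D$ and plant it to obtain $a$.
2. Define $H(r)$ as follows. Run $A$ for at most $T$ steps, with fresh coins and fresh example points from $D$. Label all examples and queries by $f_{u,a,r}$, and give $z$ as the challenge. Return the output of $A$, or 0 if there is none.
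3. Apply Lemma 2 to $H$ with $\delta=\epsilon/4$. For each listed string $v'$, test whether $\gcd(v'-u^{e_a(z)},N)$ is a proper factor of $N$.

All powers are computed modulo $N$ and all exponents have $O(n^2)$ bits, so a trial takes time $\mathrm{poly}(n,T/\epsilon)$.

Fix a good $u$ and let $r$ be uniform. Consider the run in step 2 with the labels taken from $f_{g,a,r}$ instead. Let $W$ be the event that, in this run, $z$ is not among the labeled points and $A$ outputs $f_{g,a,r}(z)$. The run depends on $(z,a)$ only through the pair $(z,a\bmod\rho)$.

Suppose first that $a\bmod\rho$ were uniform and independent of $z$. The run would then be an ordinary prediction experiment with a target in $\mathcal F_n$, so $A$ would be correct with probability at least $\frac12+\epsilon$. The labeled points, at most $T$ of them, are determined before the challenge is shown. They would therefore be independent of $z$, and would include it with probability at most $T\mu(D)\le\epsilon/4$.

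By part 3 of Lemma 3, passing to the true distribution of the pair changes the probability of $W$ by at most $2^{-n}\le\mu(D)\le\epsilon/4$. Hence
$$\Pr[W]\ge\tfrac12+\tfrac\epsilon2 .$$

By part 1 of Lemma 3, the functions $f_{u,a,r}$ and $f_{g,a,r}$ agree outside $z$. So when $W$ occurs, the actual run with the same coins and example points is identical to the run just considered. Writing $v=g^{e_a(z)}\bmod N$, we obtain
$$\Pr[H(r)=r\odot v]\ge\tfrac12+\tfrac\epsilon2,$$
where the probability is over $z$, $a$, $r$ and the randomness of $H$.

Call $(z,a)$ *useful* if this probability, conditioned on $(z,a)$, is at least $\frac12+\frac\epsilon4$. The unconditioned probability is at most $\frac12+\frac\epsilon4+\frac12\Pr[\text{useful}]$, so $\Pr[\text{useful}]\ge\epsilon/2$. Once a useful pair is fixed, $v$ is fixed and $r$ is still uniform. Lemma 2 then lists $v$ with probability at least $\frac12$, in which case step 3 finds $P$ by part 2 of Lemma 3.

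A trial thus succeeds with probability at least $\frac17\cdot\frac\epsilon2\cdot\frac12=\frac\epsilon{28}$, and $\lceil28n/\epsilon\rceil$ independent trials suffice. ∎

### 4.2 The Uniform and Other Distributions

Lemmas 1 and 4 give Theorems 3, 4, 6 and 7 of [12] together. As in that paper, hardness against circuits is needed only when the distribution cannot be sampled efficiently.

**Theorem 1 (Kharitonov)** *There are a constant $d_0$ and a polynomial $p$ such that the following holds for every non-trivial distribution $(D_n)$. If factoring Blum integers is hard for polynomial size circuits, then neither Boolean formulas nor $TC^{0,d_0}_{p(n)}$ circuits are weakly predictable with membership queries on $(D_n)$ in polynomial time. If $(D_n)$ is samplable in polynomial time, and in particular if it is uniform, then hardness for randomized polynomial time algorithms suffices.*

**Proof:** Take $d_0$ and $p$ from Lemma 1. A weak predictor for either class $(n^c,n^{-c})$-predicts $\mathcal F_n$ for some $c$ and all large $n$. By non-triviality, $\mathrm{Re}(D_n)\ge4c\log n+4$ for infinitely many $n$. For these $n$ we have $n^c\mu(D_n)\le n^{-c}/4$. Lemma 4 therefore factors every $n$-bit Blum integer in polynomial time, given samples from $D_n$.

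If $(D_n)$ is samplable, this is an ordinary randomized algorithm. In general, there are fewer than $2^n$ moduli and each fails with probability at most $2^{-n}$. Some choice of coins and samples thus works for all of them. Hard-wiring that choice, as in [1], gives a polynomial size factoring circuit. ∎

When $\mathrm{Re}(D_n)=\omega(\log n)$, as for the uniform distribution, the factoring algorithm works for all large $n$.

The theorem also holds under the quadratic residuosity and RSA assumptions, since factoring the modulus breaks both. For an RSA modulus that is not a Blum integer, only the choice of $u$ changes. Name the odd primes so that $Q-1=2^jk$ with $k$ odd and $2^{j+1}\nmid P-1$. Guess $j\le n$ and put $u=t^{2^{j-1}}$ for a uniform $t\in Z_N$. With constant probability $t$ is good. Then $u$ has odd order modulo $P$, and $(-u)^k\equiv1\pmod Q$. So $g$ again has odd order, which is all that Lemma 3 requires.

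## 5 Lower Bounds for $AC^0$ Functions

Linial, Mansour and Nisan [13] learn polynomial size circuits of depth $d$ on the uniform distribution in time $n^{\log^{O(d)}n}$. Kharitonov's matching lower bound [12, Theorem 9] follows from Lemma 4 by his device of using a modulus of polylogarithmic length.

**Theorem 2 (Kharitonov)** *Assume that, for some $0<\eta\le1$, no randomized algorithm factors $m$-bit Blum integers, for all large $m$, with a ratio of success probability to running time of at least $2^{-m^\eta}$. Then there is $\beta>0$ such that the following holds for every sufficiently large constant $d$, with $t(n)=n^{\log^{\beta d}n}$. No algorithm $(O(t(n)),1/t(n))$-predicts $AC^{0,d}_{n^2}$ with membership queries on the uniform distribution.*

**Proof:** Take $C$ from Lemma 1, and put $\beta=\eta/(16C)$. Let $d\ge1/\beta$ and $j=\lfloor d/3\rfloor\ge d/4$. Given $m$, set $h=\lceil2m^{C/j}\rceil$ and $n=2^h$.

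Cut the fan-in two circuit for $f\in\mathcal F_m$ into $j$ slices, each of depth at most $\lceil(C\log m)/j\rceil$. Each gate is a function of at most $h$ inputs or gates of earlier slices. Write it as a DNF in these, of size $O(h2^h)$ and of depth 3 counting negations. The resulting circuit has depth at most $d$ and size $\mathrm{poly}(m)\,h2^h$, which is at most $n^2$ for large $m$. With $n-m$ dummy variables added, $f$ lies in $AC^{0,d}_{n^2}$.

Suppose that a predictor as in the statement exists. Pad its examples and challenge with random bits, and truncate its queries. This gives a $(T,\epsilon)$-predictor for $\mathcal F_m$ on the uniform distribution, with
$$\log(T/\epsilon)=O(h^{\beta d+1})=O(h^{2\beta d})=O(m^{8C\beta})=O(m^{\eta/2}).$$
In particular $T2^{-m}\le\epsilon/4$ for large $m$. Lemma 4 now factors every $m$-bit Blum integer in time $2^{O(m^{\eta/2})}$ with probability at least $\frac12$, contrary to the assumption. ∎

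Since $\beta$ does not depend on $d$, no single quasi-polynomial time bound suffices for weakly predicting all of $AC^0$.

## 6 Additional Remarks

The saving comes from the learning model. A proof of pseudo-randomness must account for all the values that an adversary sees, and this is what the hybrids do. A learner is tested at one point that it does not choose. The reduction can draw that point first and give the true label everywhere else. The distribution then enters only through the bound $T\mu(D)$.

Lemma 4 also relates the cost of learning to entropy. A predictor with $T/\epsilon\le\frac14\,2^{\mathrm{Re}(D)/2}$ yields factoring circuits of size $\mathrm{poly}(n,2^{\mathrm{Re}(D)})$. This gives the secondary tradeoff of [12, Theorem 8] up to constant factors in the exponents, with membership queries allowed. We do not reproduce the sharper exponents stated there for learners without queries.
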